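# Tomography of translationally invariant matrix product states from a constant number of copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a matrix product state generated by a single repeated tensor can be reconstructed, in trace distance on the entire chain, from a number of copies that does not depend on the number of lattice sites. We assume neither injectivity, nor a spectral gap, nor knowledge of the boundary condition. For normalized tensors with bounded boundary conditions, which include every segment of every infinite uniform matrix product state, the number of copies is polynomial in the local dimension, the bond dimension, and the inverse error. For arbitrary tensors and boundary conditions it is polynomial in the local dimension and the inverse error, with a prefactor depending only on the bond dimension. The proof converts chains of fixed length into coherent superpositions of different lengths, learns those through a packing bound for shift-invariant subspaces, and supplies the information needed for the conversion by an induction over length scales. The measurements are collective, and we make no claim about their computational cost.

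## I. Introduction

Tomography of a quantum many-body system is affordable only if the state has few parameters. In one dimension, the standard examples are matrix product states (MPS) [2, 3]. If the same tensor is repeated on all $n$ sites, the number of parameters does not grow with $n$ at all. One may therefore hope that a long chain needs no more runs of an experiment than a short one.

This prospect was raised by Ohliger, Nesme, and Eisert [1]. They observed that a generic translationally invariant MPS is determined by one small reduced density matrix, so that a constant number of measurement *settings* suffices. Their argument leaves open how often the state must be *prepared* to obtain an accurate description of the whole chain. A small error in the tensor is repeated $n$ times, and the passage from local data to the global state becomes arbitrarily unstable near non-generic tensors. Two Greenberger-Horne-Zeilinger (GHZ) states of opposite sign, for instance, agree on every proper subsystem.

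The guarantees known to us all depend on $n$. The sequential method of Ref. [4] and its recent refinements [5–7] use polynomially many copies in $n$. For translationally invariant states, including mixed ones outside our setting, it is shown in Ref. [8] that $O(n^2)$ copies of a short segment suffice, given a lower bound on the nonzero singular values of a correlation map. The theory of Ref. [9] is asymptotic and concerns irreducible tensors. For tensors in canonical form, discretizing the entries and applying hypothesis selection [10] gives a bound polylogarithmic in $n$. Counting hypotheses cannot give a constant, because the single-particle plane waves already form $n$ orthogonal states of bond dimension two.

In this work, we remove the dependence on $n$ for all such states. The result covers cat states, domain walls, isolated excitations of unknown momentum, and tensors with several correlation lengths anywhere between $1$ and $n$. Translational invariance is essential, as even general product states require of the order of $n$ copies.

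Section II contains the main theorem and two elementary procedures. Section III solves a related problem for superpositions of chains of all lengths. There, infinitely many hypotheses are tested, but only boundedly many pass on average. In Section IV, we show how approximate knowledge of a short segment allows one to create such superpositions from a chain of fixed length. Section V obtains this knowledge by induction, using the fact that one long chain contains many short ones. We conclude in Section VI.

## II. Uniform states and elementary procedures

### A. Setting and main result

We denote the Schatten norms by $\|\cdot\|_p$, and the operator and vector norms by $\|\cdot\|$. The symbol $\mathrm{poly}$ stands for a polynomial bound with absolute constants. The number of copies of a procedure is the total over all of its adaptive steps.

A tensor of local dimension $d$ and bond dimension $D$ is a tuple $A=(A_1,\dots,A_d)$ of $D\times D$ matrices. For a word $w=w_1\dots w_s$ of length $|w|=s$, we set $A_w=A_{w_s}\cdots A_{w_1}$ and
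$$
\Gamma_s^A(X)=\sum_{|w|=s}\mathrm{Tr}(XA_w)\,|w\rangle .
$$
Let $M_s(A)$ be the range of $\Gamma_s^A$, which has dimension at most $D^2$. Let $G_s(A)=\Gamma_s^A(\Gamma_s^A)^\dagger$, with matrix elements $\mathrm{Tr}(A_wA_{w'}^\dagger)$. We call $A$ *normalized* if $\mathrm{Tr}\,G_s(A)\le D$ for all $s$. This holds whenever $\sum_iA_i^\dagger A_i\le\mathbb 1$, and in particular in the canonical form [3].

**Definition 1 (Uniform states).** *For given $d$ and $D$, let $\mathcal U_n$ be the set of density operators supported on $M_n(A)$ for some tensor $A$. For $\beta\ge1$, let $\mathcal U_n(\beta)$ be the subset of those with $\sigma\le\beta G_n(A)$ for some normalized $A$.*

The set $\mathcal U_n$ contains all pure states proportional to $\Gamma_n^A(X)$, with periodic, open, or any other boundary condition. If $A$ is normalized, such a state has $\beta\le\max\{1,\|X\|_2^2/\|\Gamma_n^A(X)\|^2\}$. The set $\mathcal U_n(1)$ contains the output of any repeated isometry acting on a $D$-dimensional memory with an arbitrary initial state. In particular, it contains all segments of purely generated finitely correlated states [2], ergodic or not.

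**Theorem 1 (Tomography independent of the system size).** *There is an absolute constant $C$, and for every $D$ a finite number $c(D)$, such that the following holds for all $n,d,D,\beta$ and $0<\varepsilon<1$. A classical description of a state $\hat\sigma$ with $\mathbb E\|\hat\sigma-\sigma\|_1\le\varepsilon$ can be obtained from at most*

*(i) $(2dD\beta/\varepsilon)^C$ copies of an unknown $\sigma\in\mathcal U_n(\beta)$;*

*(ii) $c(D)\,(d/\varepsilon)^C$ copies of an unknown $\sigma\in\mathcal U_n$.*

The tensor and the boundary condition are unknown and may depend on $n$. The proof is completed in Section V.

We collect some facts for later use. Both sets are invariant under reflection of the chain, which transposes the tensor. If $\sigma$ is supported on $M_n(A)$, its marginal on any $s$ consecutive sites is supported on $M_s(A)$, and so has rank at most $D^2$. For normalized $A$, moreover,
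$$
\mathrm{Tr}_{\rm rest}\,G_n\le D^2G_s,\qquad G_n\le D\,G_{n-s}\otimes G_s\le D^2\,\mathbb 1\otimes G_s. \tag{1}
$$
The first inequality holds because the partial trace has entries $\mathrm{Tr}(QA_wPA_{w'}^\dagger)$ with $0\le P,Q\le D\mathbb 1$. The second is the Cauchy-Schwarz inequality for the bond index at the cut.

### B. Sequential reconstruction

The following is a version of the method of Ref. [4]. Here and below, we often identify a subspace with its projector.

**Theorem 2 (Sequential reconstruction).** *Let $\sigma$ be a state on $b$ blocks whose marginal on the first $j$ blocks has rank at most $r$ for every $j$. Suppose that for each block a subspace $\Pi_j$ of dimension at most $m$ with $\mathrm{Tr}\,\sigma(\mathbb 1-\Pi_j)\le\theta$ is known. Then $\mathrm{poly}(b,m,r,1/\theta)$ copies yield a state $\hat\sigma$ with $\mathbb E\|\hat\sigma-\sigma\|_1=O(\sqrt{b\theta})$.*

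*Proof:* Suppose that a projector $P_{j-1}$ of rank at most $r$ on the first $j-1$ blocks has been found. The compression of the $j$-th marginal to $P_{j-1}\otimes\Pi_j$ is a matrix of size at most $rm$ and rank at most $r$. Estimate it entry by entry, to trace-norm error $\theta$ with failure probability $\theta$. Let $P_j$ project onto the $r$ leading eigenvectors of the Hermitian estimate, or onto all of them if there are fewer. Then
$$
\mathrm{Tr}\,\sigma(\mathbb 1-P_j)\le\mathrm{Tr}\,\sigma(\mathbb 1-P_{j-1})+3\theta .
$$
By the gentle measurement inequality $\|\sigma-P\sigma P\|_1\le2\sqrt{\mathrm{Tr}\,\sigma(\mathbb 1-P)}$, the last estimate is within $\theta+2\sqrt{3b\theta}$ of $\sigma$, except with probability $b\theta$. We return a closest state. ∎

### C. Selecting among many tests

We will need to find a test that a state passes, at a cost independent of the number of tests. The exponential weights used for this are related to the gentle measurements of Refs. [10, 11].

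**Theorem 3 (Selection).** *Let $0\le\Lambda_i\le\mathbb 1$ be finitely many operators, $Z\ge2$, and $0<\delta<1$. There is a measurement on $O(\delta^{-2}\log^2(Z/\delta))$ copies of $\rho$ with the following property. If the numbers $p_i=\mathrm{Tr}\,\rho\Lambda_i$ satisfy $\sum_i\sqrt{p_i}\le Z$ and $\max_ip_i\ge3/4$, it returns an index with $p_i>1/4$ with probability at least $1-25\delta^2$.*

*Proof:* Choose $N$ with $e^{\delta\sqrt N/4}\ge8Z/\delta^2$, and put $\lambda=\delta/\sqrt N$ and $F_i=(\mathbb 1+\lambda\Lambda_i)^{\otimes N}-\mathbb 1$. In a purification $\psi$ of $\rho^{\otimes N}$, the operator $F_i$ has mean $m_i=(1+\lambda p_i)^N-1$. Its variance is at most
$$
(1+m_i)^2\big[(1+\lambda^2p_i)^N-1\big]\le2\delta^2p_i(1+m_i)^2 .
$$
Let $F=\sum_iF_i$ and $m=\sum_im_i$. Since $1+3\lambda/4\ge e^{\lambda/4}(1+\lambda/4)$, we have $m\ge4Z\delta^{-2}(1+\lambda/4)^N$. Hence
$$
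\|(F-m)\psi\|\le\sqrt2\,\delta\,(Z+m)\le3\delta m .
$$
Let $B$ be the sum of the $F_i$ with $p_i\le1/4$. Convexity gives $m_i\le4p_i(1+\lambda/4)^N$ for these indices, so $\langle\psi|B|\psi\rangle\le\delta^2m$.

We measure with the effects $F^{-1/2}F_iF^{-1/2}$, taking the inverse on the support. The remaining outcome $\ker F$ has probability at most $9\delta^2$. Since $B\le F$ and $|1-\sqrt x|\le|1-x|$,
$$
\|B^{1/2}F^{-1/2}\psi\|\le\|(\mathbb 1-\sqrt{F/m})\psi\|+\|B^{1/2}\psi\|/\sqrt m\le4\delta .
$$
Thus an index with $p_i\le1/4$ occurs with probability at most $16\delta^2$. ∎

## III. States of indefinite length

### A. Suffix-closed subspaces

Let $\mathcal F=\bigoplus_{t\ge0}(\mathbb C^d)^{\otimes t}$ be the full Fock space. Its basis consists of all words, including the empty word $\emptyset$, and we write $f(w)=\langle w|f\rangle$. Concatenation of words defines a product $f\cdot g$ and operators $L_fg=f\cdot g$ and $R_fg=g\cdot f$. Their norms $\|f\|_L$ and $\|f\|_R$ are at least $\|f\|$ and may be infinite. The operator $L_w^\dagger$ deletes the prefix $w$.

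**Definition 2 (Suffix-closed subspace).** *A subspace $S\subset\mathcal F$ is suffix-closed if $L_i^\dagger S\subset S$ for every letter $i$. We write $\mathcal S_p$ for the set of such subspaces of dimension at most $p$, and $P_S$ for the projector onto $S$.*

We recall some standard facts [12]. The map $\Phi(X)=\sum_iL_iXL_i^\dagger$ is multiplicative, and $\Phi^t(X)\to0$ strongly for bounded $X$. With $\Delta=\mathrm{id}-\Phi$, we therefore have
$$
X=\sum_wL_w\Delta(X)L_w^\dagger,\qquad\text{and}\qquad\sum_wL_w|f\rangle\langle g|L_w^\dagger=R_fR_g^\dagger \tag{2}
$$
when $R_f$ and $R_g$ are bounded. For $S\in\mathcal S_p$, put $S_+=\mathbb C|\emptyset\rangle\oplus(\mathbb C^d\otimes S)\supset S$ and $W=S_+\ominus S$. Then $\Delta(\mathbb 1-P_S)=P_W$, and the first identity gives $\|f\|_R=\|f\|$ for $f\in W$.

For the restrictions $A_i=L_i^\dagger|_S$, the operators $\sum_{|w|=t}A_w^\dagger A_w$ tend to zero. As $S$ is finite-dimensional, they do so geometrically. If $\|q\|_L<\infty$, it follows that
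$$
L_q^\dagger v=\sum_w\overline{q(w)}\,A_wv\in S\qquad(v\in S). \tag{3}
$$

The next statement will serve both to lower the dimension of a subspace and to remove divergent modes.

**Theorem 4 (Contractive realization).** *Let $A_i$ act on a finite-dimensional Hilbert space $E$, let $c$ map $E$ to a Hilbert space $\mathcal K$, and let $0\le Q\le c^\dagger c+\sum_iA_i^\dagger QA_i$. For $v\in E$ put*
$$
\chi_v^T=\sum_{|w|<T}|w\rangle\otimes cA_wv,\qquad q_T=\sum_{|w|=T}\|Q^{1/2}A_wv\|^2 .
$$
*There are operators $B_i$ on $\mathrm{ran}\,Q$ and $c':\mathrm{ran}\,Q\to\mathcal K$ such that $\chi'_v=\sum_w|w\rangle\otimes c'B_wQ^{1/2}v$ satisfies, for all $v$ and $T$,*
$$
\|\chi_v'\|^2\le q_0,\qquad|\langle\chi_v'|\chi_v^T\rangle-q_0|\le\sqrt{q_0q_T}.
$$

*Proof:* If $X^\dagger X\le Y^\dagger Y$, then $X$ is a contraction times $Y$ [13]. This gives $Q^{1/2}=c'^\dagger c+\sum_iB_i^\dagger Q^{1/2}A_i$ with $c'^\dagger c'+\sum_iB_i^\dagger B_i\le\mathbb 1$. The latter inequality implies the first claim. Iterating the identity yields
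$$
Q^{1/2}=\sum_{|w|<T}B_w^\dagger c'^\dagger cA_w+\sum_{|w|=T}B_w^\dagger Q^{1/2}A_w .
$$
We evaluate this between $Q^{1/2}v$ and $v$, and apply Cauchy-Schwarz to the last sum. ∎

Rational elements of $\mathcal F$ are known to be bounded multipliers [14]. We need a quantitative form of this fact. It is an analogue of the bounds on transfer functions by Hankel singular values in control theory [15], and we give a direct proof.

**Theorem 5 (Multiplier bound).** *Let $A_i$ act on a space of dimension at most $p$, with $\sum_iA_i^\dagger A_i\le\mathbb 1$. Call $b$ admissible if $U_b=\sum_wA_w^\dagger|b\rangle\langle b|A_w\le\mathbb 1$. If $b$ and $c$ are admissible, then $f(w)=\langle c|A_wb\rangle$ has $\|f\|_R\le C_p:=81p^3$. In particular,*
$$
\|P_Sg\|_R\le C_p\|g\|_R\qquad(S\in\mathcal S_p). \tag{4}
$$

*Proof:* For $x>0$, let $H=\mathbb 1+x(U_b+U_c)$, with associated norm $\|\cdot\|_H$. Then
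$$
\sum_iA_i^\dagger HA_i\le H-x|b\rangle\langle b|-x|c\rangle\langle c| .
$$
Put $f_x(w)=\langle c|A_wH^{-1}b\rangle$. For finitely supported $u\in\mathcal F$, define
$$
y(\emptyset)=0,\qquad v(w)=y(w)+u(w)H^{-1}b,\qquad y(wi)=A_iv(w),
$$
so that $(u\cdot f_x)(w)=\langle c|v(w)\rangle$. Since $\|v\|_H^2\le\|y\|_H^2+2|u|\,|\langle b|v\rangle|$ at every word,
$$
\sum_i\|y(wi)\|_H^2\le\|y(w)\|_H^2+|u(w)|^2/x-x|\langle c|v(w)\rangle|^2 .
$$
Summing over all words up to a given length, the terms in $y$ telescope. This gives $\|f_x\|_R\le1/x$.

Now $(\det H)f_x$ is a polynomial in $x$ of degree less than $p$, equal to $f$ at $x=0$. On $[x_0,x_1]=[1/(4p^3),1/p]$ its norm $\|\cdot\|_R$ is at most $4e^2p^3$. Apply the extremal property of Chebyshev polynomials to its matrix elements. The value at zero exceeds this bound by at most the factor
$$
\left(\frac{\sqrt{x_1}+\sqrt{x_0}}{\sqrt{x_1}-\sqrt{x_0}}\right)^{p-1}\le e ,
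$$
and $4e^3<81$.

For Eq. (4), let $\|g\|_R=1$ and take $A_i=L_i^\dagger|_S$, $b=P_Sg$, and $c=P_S|\emptyset\rangle$. Both vectors are admissible, because $\langle g|L_w^\dagger v\rangle=(R_g^\dagger v)(w)$ and likewise for $|\emptyset\rangle$. The resulting $f$ is $P_Sg$. ∎

### B. A packing bound

The set $\mathcal S_p$ has no finite net, because its members can live on arbitrarily long words. However, only boundedly many separated members can overlap a given one in *all* of their directions.

**Theorem 6 (Packing of suffix-closed subspaces).** *Let $V\in\mathcal S_p$ and $0<\eta,\xi\le1$. Consider a family of subspaces $S\in\mathcal S_p$, each satisfying $\|P_Vs\|\ge\eta\|s\|$ for all $s\in S$, with $\|P_S-P_{S'}\|>\xi$ for distinct members. It has at most $(2dp/\eta\xi)^{c_0dp^3}$ members, where $c_0$ is an absolute integer.*

*Proof:* Let $\mathfrak M$ be the space of $f$ with $\|f\|_R<\infty$, equipped with this norm. Call a bounded operator $X$ on $\mathcal F$ *$\lambda$-regular* if $X$ and $X^\dagger$ act on $\mathfrak M$ with norm at most $\lambda$, and
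$$
\Delta(X)=\sum_j|f_j\rangle\langle g_j|\quad\text{(a finite sum)},\qquad\sum_j\|f_j\|_R\|g_j\|_R\le\lambda .
$$
The identity is $1$-regular. By Eq. (4) and $\Delta(P_S)=|\emptyset\rangle\langle\emptyset|-P_W$, every $P_S$ is $(C_p+dp+2)$-regular. The constants add under sums. A product of a $\lambda$-regular and a $\lambda'$-regular operator is $3\lambda\lambda'$-regular, because
$$
\Delta(XY)=\Delta(X)Y+X\Delta(Y)-\Delta(X)\Delta(Y).
$$

For $S$ in the family, let $\mu_i\ge\eta^2$ be the eigenvalues of $P_SP_V$ on $S$, and put
$$
J=\prod_i(\mathbb 1-\mu_i^{-1}P_SP_V).
$$
This operator is $\lambda$-regular with $\lambda=(2dp/\eta)^{O(p)}$. It vanishes on $S$, and $\mathbb 1-J=P_S(\mathbb 1-J)P_V$. Consequently $\|(\mathbb 1-P_S)v\|\le\|Jv\|$ for all $v$, and $\Delta(J)=\Delta(J)P_{V_+}$. As $S$ is suffix-closed, $\Delta(J)$ also vanishes on $S$, so $\Delta(J)=\Delta(J)J$. The projector $P_{V_+}$ has norm at most $C_p+1$ on $\mathfrak M$. Equation (2) therefore gives
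$$
J=\sum_jR_{f_j}R^\dagger_{J^\dagger g_j},\qquad g_j\in V_+,\qquad\sum_j\|f_j\|_R\|g_j\|_R\le\lambda':=(C_p+1)\lambda .
$$

Let $S'$ be another member, with operator $J'$, and let $v\in S'$. The entries of $R^\dagger_{J'^\dagger g}v$ are $\langle g|J'L_w^\dagger v\rangle=0$. Hence
$$
\|(\mathbb 1-P_S)v\|\le\Big\|\sum_jR_{f_j}R^\dagger_{(J-J')^\dagger g_j}v\Big\|\le\lambda'\,\|\Theta_S-\Theta_{S'}\|\,\|v\| ,
$$
where $\Theta_S$ is $(\mathbb 1-J)^\dagger$, viewed as a map from $V_+\cap\mathfrak M$ to $V\cap\mathfrak M$. The same holds with $S$ and $S'$ exchanged. Since
$$
\|P_S-P_{S'}\|=\max\{\|(\mathbb 1-P_S)P_{S'}\|,\|(\mathbb 1-P_{S'})P_S\|\},
$$
the maps $\Theta_S$ are $\xi/\lambda'$-separated. They lie in a ball of radius $\lambda+1$ in one normed space of real dimension at most $2p(dp+1)$. A comparison of volumes proves the claim. ∎

### C. Learning the support

To exploit Theorem 6, a test for $S$ has to verify that every direction of $S$ can be reached by acting on prefixes. The next result says that this is possible when $S$ has no superfluous dimension. Its last step uses first-order optimality, an idea familiar from model reduction [16].

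**Theorem 7 (Reaching every direction).** *To each $S\in\mathcal S_p$ one can assign a trace-non-increasing completely positive map $\mathcal E_S$ whose Kraus operators leave every member of $\mathcal S_p$ invariant, such that the following holds. Let $\rho$ be a state on $\mathcal F$, $0<\kappa<1$, $M=36C_p/\kappa^2$, and $\xi=(8M)^{-2}$. If $S$ minimizes*
$$
\mathrm{cost}(S)=\mathrm{Tr}\,\rho(\mathbb 1-P_S)+\kappa\dim S
$$
*over $\mathcal S_p$ up to $2\xi$, then $P_S\mathcal E_S(\rho)P_S\ge\nu P_S$ with $\nu=(2p^3M)^{-2}$.*

*Proof:* Let $A_i=L_i^\dagger|_S$. Within the span of the functions $w\mapsto\langle a|A_wl\rangle$, $a,l\in S$, consider those with finite norm $\|\cdot\|_L$. They form a normed space of dimension at most $p^2$. Choose an Auerbach basis $(e_j)$ of it. That is, $\|e_j\|_L=1$, and all coordinates of a unit vector have modulus at most one. Set
$$
\mathcal E_S(\rho)=p^{-2}\sum_jL_{e_j}^\dagger\rho L_{e_j}.
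$$
This map does not increase the trace, and the invariance follows from Eq. (3). We prove the lower bound in three steps, assuming $S\ne0$.

First, put $\rho_S=P_S\rho P_S$, $\Omega=\sum_wA_w\rho_SA_w^\dagger$, and $\gamma=\kappa/6$. We claim that
$$
\sum_wA_w|l\rangle\langle l|A_w^\dagger\le\gamma^{-2}\,\Omega\qquad\text{for all unit vectors }l\in S. \tag{5}
$$
Take $0\ne a\in S$, scaled so that $\|U_a\|=1$, and let $u=\langle a|\Omega|a\rangle=\mathrm{Tr}\,\rho_SU_a\le1$. Theorem 4 applies with $c=\langle\emptyset|$ and $Q=\mathbb 1-U_a$, since $c^\dagger c+\sum_iA_i^\dagger A_i=\mathbb 1$ on $S$. The vectors $\chi_v'$ form a suffix-closed subspace $S'$ with $\dim S'\le\mathrm{rank}\,Q<\dim S$. Letting $T\to\infty$ gives $\|\chi_v'-v\|^2\le\langle v|U_a|v\rangle$. Therefore
$$
\|(\mathbb 1-P_{S'})\rho^{1/2}\|_2\le\|(\mathbb 1-P_S)\rho^{1/2}\|_2+\sqrt u ,
$$
and $\mathrm{cost}(S')\le\mathrm{cost}(S)+3\sqrt u-\kappa$. Near-optimality and $2\xi\le\kappa/2$ force $u\ge\gamma^2\ge\gamma^2\langle l|U_a|l\rangle$. This is Eq. (5). In particular, $\Omega$ is invertible on $S$.

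Second, fix a unit vector $s\in S$ and define $q_l(w)=\langle\Omega^{-1}s|A_wl\rangle$ for $l\in S$. The operators $B_i=\Omega^{1/2}A_i^\dagger\Omega^{-1/2}$ satisfy $\sum_iB_i^\dagger B_i\le\mathbb 1$. With $\tilde w$ denoting the reversed word,
$$
\overline{q_l(w)}=\langle\Omega^{-1/2}l|B_{\tilde w}\,\Omega^{-1/2}s\rangle .
$$
By Eq. (5), $\gamma\Omega^{-1/2}l$ is admissible for $B$ whenever $\|l\|=1$. Reversal exchanges left and right multiplication, so Theorem 5 gives $\|q_l\|_L\le M\|l\|$.

Third, define $Xl=q_l\cdot s$ on $S$ and $X=0$ on $S^\perp$. By Eq. (3),
$$
\mathrm{Tr}\,\rho P_SX=\langle\Omega^{-1}s|\Omega s\rangle=1. \tag{6}
$$
We show that the part of $\rho$ outside $S$ cannot cancel this term. For real $|x|\le1/(2M)$, put
$$
g=(\mathbb 1-xL_{q_s})^{-1}s,\qquad Ol=l+x\,q_l\cdot g\quad(l\in S).
$$
Then $Os=g$. From $L_i^\dagger q_l=q_{A_il}$ we obtain
$$
L_i^\dagger Ol=OA_il+x\,q_l(\emptyset)L_i^\dagger g .
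$$
Taking $l=s$ shows $L_i^\dagger g\in OS$. Hence $OS$ is suffix-closed, of dimension at most $\dim S$. The operator $E=OP_S-P_S$ satisfies $\|E\|\le2|x|M$ and $\|E-xX\|\le2x^2M^2$. Thus
$$
\begin{aligned}
\mathrm{Tr}\,\rho(\mathbb 1-P_{OS})&\le\|(\mathbb 1-P_S-E)\rho^{1/2}\|_2^2\\
&\le\mathrm{Tr}\,\rho(\mathbb 1-P_S)-2x\,\mathrm{Re}\,\mathrm{Tr}\,\rho(\mathbb 1-P_S)X+8x^2M^2 .
\end{aligned}
$$
Near-optimality at $x=\pm\sqrt\xi/(2M)$ gives $|\mathrm{Re}\,\mathrm{Tr}\,\rho(\mathbb 1-P_S)X|\le4M\sqrt\xi=1/2$. With Eq. (6), this yields $|\mathrm{Tr}\,\rho X|\ge1/2$.

Some vector $l$ of an orthonormal basis of $S$ therefore has $\|\rho^{1/2}(q_l\cdot s)\|\ge1/(2p)$. Expanding $q_l$ in the Auerbach basis gives $\sum_j\|\rho^{1/2}L_{e_j}s\|^2\ge(2p^2M)^{-2}$. This means $\langle s|\mathcal E_S(\rho)|s\rangle\ge\nu$. ∎

**Theorem 8 (Learning a suffix-closed support).** *Let $\mathcal R$ be a finite set of states, each supported on some member of $\mathcal S_p$, and let $0<\theta<1$. There is a measurement on $\mathrm{poly}(d,p,1/\theta)$ copies of an unknown $\rho\in\mathcal R$ which, with probability at least $1-\theta$, returns $S\in\mathcal S_p$ with $\mathrm{Tr}\,\rho(\mathbb 1-P_S)\le\theta$. The number of copies does not depend on $\mathcal R$.*

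*Proof:* Put $\kappa=\theta/(8p)$ and take $\xi,\nu$ from Theorem 7. Fix a maximal subset $\mathcal N\subset\mathcal S_p$ whose projectors have pairwise distance greater than $\xi$. Let $\rho$ be supported on $V\in\mathcal S_p$. Projectors at distance less than one have equal rank, so some $S_\rho\in\mathcal N$ minimizes the cost up to $2\xi$. Comparison with $V$ shows $\mathrm{Tr}\,\rho(\mathbb 1-P_{S_\rho})\le\kappa p+2\xi\le\theta/4$.

The test for $S\in\mathcal N$ has two parts, which act on separate copies and must both accept. The first measures $P_S$ on $O(\theta^{-2})$ copies and accepts if the fraction of failures is at most $\theta/2$. It accepts $S_\rho$ with probability at least $7/8$. It accepts any $S$ with $\mathrm{Tr}\,\rho(\mathbb 1-P_S)>\theta$ with probability at most $1/4$.

For the second part, apply to each of $N_1$ copies the channel into $S\oplus\mathbb C$ that outputs $\frac12P_S\mathcal E_S(\rho)P_S$ and puts the remaining weight on the extra dimension. Measure the Young diagram $\lambda$ of the outputs (weak Schur sampling). Accept if row $\dim S+1$ has length at least $k=c_0dp^3+1$.

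For an $r$-dimensional state with ordered spectrum $\alpha$, it is shown in Ref. [17] that $\mathbb E\|\lambda/N_1-\alpha\|_2^2\le r/N_1$. For $S=S_\rho$, all eigenvalues are at least $\nu/2$. Thus $N_1=\mathrm{poly}(d,p,1/\theta)$ ensures acceptance with probability at least $7/8$.

For general $S$, let $\eta_S$ be the minimum of $\|P_Vs\|$ over unit vectors $s\in S$, and let $s$ attain it. (For $S=0$, put $\eta_S=1$.) As $\mathcal E_S(\rho)$ is supported on $V$, each output has weight at most $\eta_S^2$ on $s$. In an accepted representation, all entries of all weights are at least $k$, so at least $k$ outputs occupy $s$. The probability $p_S$ of passing the test is therefore at most $(N_1\eta_S^2)^k$. Grouping the subspaces according to $2^{-j-1}<\eta_S\le2^{-j}$, Theorem 6 yields
$$
\sum_{S\in\mathcal N}\sqrt{p_S}\le\sum_{j\ge0}\Big(\frac{2^{j+2}dp}{\xi}\Big)^{k-1}N_1^{k/2}\,2^{-jk}=2N_1^{k/2}\Big(\frac{4dp}{\xi}\Big)^{k-1}=:Z .
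$$
Since $\log Z$ is polynomially bounded and $p_{S_\rho}\ge3/4$, we conclude by applying Theorem 3 to the tests for the finitely many subspaces $S_{\rho'}$, $\rho'\in\mathcal R$. ∎

## IV. Coherent removal of lattice sites

### A. Reservoirs

Discarding a random number of sites produces a mixture of lengths, whereas Theorem 8 needs a superposition. To keep the coherence, we project the removed sites onto known uniform states. These play the role of a phase reference in the theory of superselection rules [18].

**Definition 3 (Reservoir).** *A $K$-reservoir for a state $\tau$ on $m$ sites consists of a tensor $B$ of bond dimension at most $K$, at most $K$ matrices $X_j$, and integers $u,v$ with $[u,u+3v]\subset[m/2,m]$. With $\phi_{j,s}=\Gamma_s^B(X_j)$ and $Y_s=\sum_j|\phi_{j,s}\rangle\langle\phi_{j,s}|$, we require that*

*(a) $Y_s\le\mathbb 1$ for all $s\in[u,u+3v]$;*

*(b) $\tau\le K\,\mathbb 1\otimes Y_s$ for at least $m/K$ integers $s\in[u+v,u+2v]$.*

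**Theorem 9 (Existence of reservoirs).** *(i) Every $\tau\in\mathcal U_m(\beta)$ has a $\lceil6\beta D^3\rceil$-reservoir. (ii) For every $D$ there is a number $K(D)$ such that every $\tau\in\mathcal U_m$ with $m\ge K(D)$ has a $K(D)$-reservoir.*

This is the only point where the two parts of Theorem 1 need different arguments. Readers interested only in part (i) can move to Section IV B after the next paragraph.

*Proof:* For (i), take $B=A$ and let the $X_j$ be the matrix units divided by $\sqrt D$. Then $Y_s=G_s(A)/D\le\mathbb 1$, and Eq. (1) gives $\tau\le\beta D^3\,\mathbb 1\otimes Y_s$ for all $s\le m$. Choose $u=\lceil m/2\rceil$ and $v=\lfloor(m-u)/3\rfloor$.

For (ii), let $\tau$ be supported on $M_m(A)$. Choose a generic ordered basis $Z_1,\dots,Z_{D^2}$ of the matrices. Then, for every $s\le m$, the first $\dim M_s(A)$ of the vectors $\Gamma_s^A(Z_i)$ are independent. Let $\delta_j(s)$ be the Gram determinant of the first $j$ vectors, with $\delta_0=1$. The determinantal Gram-Schmidt formula gives vectors
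$$
\psi_{j,s}=\sum_{i\le j}c_{ji}(s)\,\Gamma_s^A(Z_i),\qquad g_j(s):=\|\psi_{j,s}\|^2=\delta_{j-1}(s)\delta_j(s),
$$
where the $c_{ji}(s)$ are cofactors of Gram matrices. The nonzero $\psi_{j,s}$ form an orthogonal basis of $M_s(A)$.

The Gram entries are linear functions of $(\sum_i\bar A_i\otimes A_i)^s$. Hence $c_{ji}$ and $g_j$ obey linear recurrences whose order is bounded in terms of $D$. Theorem 10 below provides a progression $J$ and numbers $c_j,\lambda_j$. Let $\phi_{j,s}=(c_j\lambda_j^s)^{1/2}\psi_{j,s}$ for $s$ in the residue class of $J$, and $\phi_{j,s}=0$ otherwise.

The coefficients of these vectors again obey recurrences of bounded order. Any such sequence has the form $\mathrm{Tr}(CN^s)$ with matrices of bounded size, and $\mathrm{Tr}(CN^s)\Gamma_s^A(Z)=\Gamma_s^{N\otimes A}(C\otimes Z)$. Taking direct sums, we find a common tensor $B$ whose bond dimension is bounded in terms of $D$.

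Between the endpoints of $J$ we have $Y_s\le\mathbb 1$. For nine tenths of $J$, the operator $Y_s$ dominates a constant multiple of $P_{M_s(A)}$, and $\tau\le\mathbb 1\otimes P_{M_s(A)}$. For large $m$, at least $|J|/5$ of these values lie in the middle third. ∎

**Theorem 10 (Flat progressions of recurrent sequences).** *For every $r$ there is a $K$ with the following property. Let $m\ge K$, and let $g_1,\dots,g_r$ be nonnegative sequences obeying linear recurrences of order at most $r$ with constant coefficients. Then there are $c_j,\lambda_j>0$ and an arithmetic progression $J\subset[m/2,m]$, with difference at most $K$ and at least $m/K$ terms, such that $c_j\lambda_j^sg_j(s)\le1$ on $J$ for all $j$. Moreover, for at least nine tenths of the $s\in J$, one has $c_j\lambda_j^sg_j(s)\ge1/K$ for every $g_j$ that does not vanish identically on $J$.*

*Proof:* Otherwise, take an ultraproduct of counterexamples with $K\to\infty$. We obtain an infinite integer $m$ and internal sequences for which no finite $K$ works. Call an internal progression in $[m/2,m]$ *large* if its difference is finite and its size divided by $m$ is not infinitesimal. Measures below are Loeb counting measures [19].

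It suffices to prove the following for a single sequence $g$. Every large progression contains a large one on which either $g=0$, or some $c\lambda^sg(s)$ is at most one and almost everywhere non-infinitesimal. This property passes to large subprogressions, so we can treat $g_1,\dots,g_r$ in turn. Continuity of the measure then supplies a finite $K$, which is a contradiction.

Parametrize the given progression by $t\in[0,T]$, and suppose that $g$ is not zero on it. Let $G$ be the group of hyperintegers $t$ with $t/T$ finite, with the measure that gives $[0,T]$ mass one. Write $g(t)=\sum_iP_i(t)\zeta_i^t$ with $\zeta_i\ne0$ and $\sum_i(\deg P_i+1)\le r$. Group two roots together when $T\log|\zeta_i/\zeta_{i'}|$ is finite. This gives
$$
g(t)=\sum_bM_b\,\rho_b^t\,f_b(t),\qquad M_b,\rho_b>0,\qquad\max_{[0,T]}|f_b|=1,
$$
where $T\log|\zeta|$ is finite for all roots $\zeta$ of each $f_b$. As functions of $t/T$, the lines $\log M_b+t\log\rho_b$ have slopes that differ by infinite amounts. On an interval of positive measure staying away from their crossings, one of them exceeds all others infinitely. There, $g(t)/(M_b\rho_b^t)$ is infinitely close to $f=f_b$.

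For $|u|\le T$, the recurrence of $f$ with step $u$ has finite coefficients and gives
$$
|f(t)|\le C'\max_{1\le i\le r}|f(t+iu)|
$$
with one finite $C'$. By iteration, $f$ is finite on $G$. Applying the inequality at a maximizer shows that the standard part $\varphi$ of $f$ is nonzero on a set of positive measure. The translates of $\varphi$ span a space $\mathcal V$ of dimension at most $r$, because any $r+1$ translates of $f$ satisfy a linear relation with largest coefficient one. It remains to find a residue class of finite modulus on which $\varphi\ne0$ almost everywhere.

For an internal set $S\subset G$ of positive measure, let $\mathcal V(S)$ consist of the elements of $\mathcal V$ vanishing almost everywhere on $S$. Choose $S$ with $\dim\mathcal V(S)$ maximal. Its translates are maximal too, and passing to an internal subset of positive measure does not change $\mathcal V(S)$. So we may assume $S\subset[0,T]$.

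The set $H=\{u\in G:\mathcal V(S+u)=\mathcal V(S)\}$ is a subgroup. It contains every $u$ for which $S\cap(S+u)$ has positive measure. Take a finite $n_0$ greater than $2$ divided by the measure of $S$. For $0\le u\le T/n_0$, two of the sets $S+iu$, $0\le i<n_0$, meet in positive measure. Thus $qu\in H$ with $q=n_0!$. These $u$ generate $G$, so $qG\subset H$.

Suppose that, within one class modulo $q$, the function $\varphi$ vanishes on an internal set $Z$ and is nonzero on an internal set $Z'$, both of positive measure. Shrink and translate $S$ to lie in this class, which leaves $H$ unchanged. By averaging, there are $u,u'\in qG$ such that $S+u$ meets $Z$ and $S+u'$ meets $Z'$ in positive measure. Maximality gives $\varphi\in\mathcal V(S+u)=\mathcal V(S+u')$, a contradiction. By inner regularity, $\varphi$ is therefore nonzero almost everywhere on any class where it is nonzero with positive measure, and there is such a class. ∎

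### B. Tomography with a reservoir

We write $\sigma_{\rm L}$ for the marginal of an $n$-site state on the first $\lceil n/2\rceil$ sites, and call the remaining sites the right half.

**Theorem 11 (Learning the left half).** *Let a $K$-reservoir be given for a state $\tau$ of rank at most $D^2$ on $m\le n/2$ sites, and let $0<\theta<1$. There is a projector $\Xi$ on $m$ sites with $\mathrm{Tr}\,\tau(\mathbb 1-\Xi)\le\theta$ and the following property. For every interval $I$ of $m$ sites in the right half, $\mathrm{poly}(d,D,K,n/m,1/\theta)$ copies of an unknown $\sigma\in\mathcal U_n$ yield a state $\hat\sigma_{\rm L}$ with*
$$
\mathbb E\|\hat\sigma_{\rm L}-\sigma_{\rm L}\|_1\le2\,\mathrm{Tr}\,\sigma_I(\mathbb 1-\Xi)+\theta .
$$

*Proof:* Put $\ell=\lceil C_1dDKn/(m\theta)\rceil$, with an absolute constant $C_1\ge2$ to be fixed at the end. If $m<8KD\ell$, then $n\le\mathrm{poly}(\ell)$. In this case we take $\Xi=\mathbb 1$ and apply Theorem 2 to single sites.

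Otherwise, put $h=\lfloor v/(2\ell)\rfloor\ge m/(5K\ell)$ and $T=\ell h$. Cover $[u+v,u+2v]$ by at most $m/h$ runs of $h$ consecutive integers. One of them, say $\{s_0-t:h\le t<2h\}$, contains at least $h/K$ of the values in Definition 3(b). Then $[s_0-2T,s_0]\subset[u,u+3v]$, and
$$
\bar Y:=\frac1h\sum_{h\le t<2h}\mathbb 1\otimes Y_{s_0-t}\ge\tau/K^2 .
$$
Let $\Xi$ be the spectral projector of $\bar Y$ for eigenvalues at least $\kappa=\theta/(KD)^2$. The compression of $\tau$ to $\mathbb 1-\Xi$ has norm at most $K^2\kappa$ and rank at most $D^2$. Hence $\mathrm{Tr}\,\tau(\mathbb 1-\Xi)\le\theta$.

Divide the left half into $\mathrm{poly}(\ell)$ blocks of at most $h$ sites. Consider the block starting at site $a+1$, and let $e$ be the last site of $I$. For $0\le t<2T$, split the sites $a+1,\dots,e$ into three consecutive parts of lengths
$$
t,\qquad e-s_0-a,\qquad s_0-t .
$$
The length of the middle part does not depend on $t$, so it can be stored in a fixed register. We store the first part in $\mathcal F$. With $\alpha_t=T^{-1/2}e^{-t/h}$, where the exponential function is meant, define the Kraus operators
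$$
E_j=\sum_{t<T}\alpha_t\,\mathbb 1_t\otimes\mathbb 1_{\rm middle}\otimes\langle\phi_{j,s_0-t}| .
$$
Different values of $t$ have orthogonal outputs, so $\sum_jE_j^\dagger E_j=\sum_{t<T}\alpha_t^2\,\mathbb 1\otimes Y_{s_0-t}\le\mathbb 1$. We discard everything except $\mathcal F$, and prepare $|\emptyset\rangle$ with the remaining probability. This channel turns one copy of $\sigma$ into a state $\omega$.

We claim that $\omega$ is within $6\exp(-\ell/2)$ in trace norm of a state supported on a member of $\mathcal S_p$, where $p=K^4D^8+1$. Let $\sigma$ be supported on $M_n(A)$, and let $\mathsf E=\sum_i\bar B_i\otimes A_i$. Contracting the last part with $\phi_{j,s_0-t}$ inserts into the matrix product the matrix
$$
\mathrm{Tr}_1\big[(\bar X_j\otimes\mathbb 1)\,\mathsf E^{s_0-t}\big].
$$
Let $\mathsf F$ invert $\mathsf E$ on its generalized eigenspaces with nonzero eigenvalue, and vanish on the remaining one. For $t<2T$ we have $s_0-t\ge m/2\ge KD$, so $\mathsf E^{s_0-t}=\mathsf E^{s_0}\mathsf F^t$.

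Purify $\sigma$, and collect the index $j$ and all discarded systems in a space $\mathcal K$. The $\mathcal K$-valued coefficient of a word $w$ of length $t$ is then a fixed linear function of $\exp(-t/h)\,\mathsf F^t\otimes A_w$. So it has the form $c\hat A_wv_0$. Here $\hat A_i$ is left multiplication by $\exp(-1/h)\,\mathsf F\otimes A_i$ on a matrix space of dimension at most $K^2D^4$, and $v_0$ is the identity matrix. The formula also describes the terms with $T\le t<2T$, which $E_j$ omits. For each $t<2T$, the words of length $t$ carry squared norm at most $\alpha_t^2$.

We apply Theorem 4 with $Q=\sum_{|w|<T}\hat A_w^\dagger c^\dagger c\hat A_w$. Here $q_0=\|\chi^T\|^2\le1$ and $q_T\le\sum_{T\le t<2T}\alpha_t^2\le\exp(-2\ell)$. Hence $\|\chi'-\chi^T\|^2\le2\exp(-\ell)$. The marginal of $\chi'$ on $\mathcal F$ is supported on the span of the matrix elements of the tensor supplied by Theorem 4, viewed as functions of the word. This span is suffix-closed, of dimension at most $K^4D^8$. Adding the missing weight on $|\emptyset\rangle$ proves the claim.

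The possible states $\omega$ live on a finite-dimensional space. So there is a finite set $\mathcal R$ as in Theorem 8 that approximates each of them within $12\exp(-\ell/2)$. Run that measurement on copies of $\omega$, with a parameter $\theta'=1/\mathrm{poly}(\ell)$. Provided $\exp(-\ell/2)$ is small enough compared with $\theta'$ divided by the number of copies, we obtain with probability at least $1-2\theta'$ a subspace $S\in\mathcal S_p$ with $\mathrm{Tr}\,\omega(\mathbb 1-P_S)\le2\theta'$.

Let $h'\le h$ be the length of the block. The part of $f\in S$ on words of length at least $h'$ is $\sum_{|w|=h'}|w\rangle\otimes L_w^\dagger f$, which has Schmidt rank at most $p$. All these parts therefore lie in $\Pi\otimes\mathcal F$ for a known nonzero subspace $\Pi$ of the block with $\dim\Pi\le p^2$. Thus $\mathbb 1-P_S$ dominates the projector $(\mathbb 1-\Pi)\otimes\mathbb 1$ on words of length at least $h'$. Keeping only the lengths $h\le t<2h$, we get
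$$
2\theta'\ge\frac{\exp(-4)}{\ell}\,\mathrm{Tr}\,\sigma\big((\mathbb 1-\Pi)\otimes\bar Y_I\big)\ge\frac{\exp(-4)\,\kappa}{\ell}\,\mathrm{Tr}\,\sigma\big((\mathbb 1-\Pi)\otimes\Xi_I\big). \tag{7}
$$

We do this for every block, using fresh copies. On further copies, measure $\Xi$ on $I$. If it accepts, keep the left half. Otherwise, replace the left half by a fixed product of vectors from the subspaces $\Pi$. The resulting state is within $2\,\mathrm{Tr}\,\sigma_I(\mathbb 1-\Xi)$ of $\sigma_{\rm L}$, and its marginals on initial blocks have rank at most $D^2+1$. By Eq. (7), Theorem 2 applies to it.

For a sufficiently small $\theta'=1/\mathrm{poly}(\ell)$, the error of this last step and all failure probabilities contribute at most $\theta$ in total. None of the polynomials in $\ell$ depends on $C_1$. A sufficiently large $C_1$ therefore ensures the proviso on $\exp(-\ell/2)$. ∎

## V. Induction over length scales

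It remains to learn a short segment well enough to choose its reservoir. Cutting the chain gives many more samples of a short segment than we had of the whole. The errors at shorter scales are consequently smaller and do not accumulate.

The pieces of one chain are correlated, and we handle this with the quantum de Finetti theorem [20], in the form stated in Ref. [21]. Applied to a symmetric purification, it says the following. For a permutation-invariant state $\varrho$ of $R$ systems of dimension $r$, there is a probability measure $\mu$ on states such that, simultaneously for all $M\le R$, the $M$-system marginal satisfies
$$
\Big\|\varrho^{(M)}-\int\tau^{\otimes M}\,\mathrm d\mu(\tau)\Big\|_1\le4r^2M/R. \tag{8}
$$

To treat both parts of Theorem 1 together, let $\mathcal C_n(k)=\mathcal U_n(k)$ in case (i), and $\mathcal C_n(k)=\mathcal U_n$ in case (ii).

**Theorem 12 (Induction over scales).** *There are absolute constants $a\ge4$ and $C_2$ with the following property. Let $k\ge(2dD)^{C_2}$, and in case (ii) also $k\ge K(D)$. For every $n$, a measurement on $\lceil k^a\rceil$ copies of an unknown $\sigma\in\mathcal C_n(k)$ yields a state with $\mathbb E\|\hat\sigma_{\rm L}-\sigma_{\rm L}\|_1\le k^{-1/(2a)}$.*

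*Proof:* We use induction on $n$, for all $k$ at once. If $n\le k^{10}$, Theorem 2 applied to single sites gives error $1/k$ with $\mathrm{poly}(k)$ copies.

Let $n>k^{10}$. Choose $b=\lceil k^2\rceil$ disjoint intervals of a common length $2m$ in the right half, with $m\ge n/(10k^2)$. Let $\bar\sigma$ be the average of the marginals on these intervals. By Eq. (1), $\bar\sigma\in\mathcal C_{2m}(D^2k)$ and $\bar\sigma_{\rm L}\in\mathcal C_m(D^2k)$.

Cut these intervals out of $N_1=\lfloor\lceil k^a\rceil/2\rfloor$ copies, and randomly permute the $R=N_1b\ge k^{a+2}/3$ pieces. Put $k'=k^{1+1/a}$. On the first $M=\lceil k'^a\rceil=\lceil k^{a+1}\rceil$ pieces, run the procedure for length $2m$ and parameter $k'$. We claim that its output $\hat\tau$ satisfies
$$
\mathbb E\|\hat\tau-\bar\sigma_{\rm L}\|_1\le k'^{-1/(2a)}+O(D^4k^{-1/a}). \tag{9}
$$

For the analysis, let $P$ be the spectral projector of $\bar\sigma$ for eigenvalues at least $\xi=k^{-a-3/2}$, and let $z$ be a leading unit eigenvector. Define the channel
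$$
\mathcal T(X)=PXP+\mathrm{Tr}[(\mathbb 1-P)X]\,|z\rangle\langle z| .
$$
As $\bar\sigma$ has rank at most $D^2$, we have $\mathrm{Tr}\,\bar\sigma(\mathbb 1-P)\le D^2\xi$ and $\mathcal T(\bar\sigma)\le2\bar\sigma$. By a union bound and gentle measurement, applying $\mathcal T$ to every piece changes the state of the first $M$ pieces by at most $4\sqrt{MD^2\xi}=O(Dk^{-1/4})$.

Apply Eq. (8) to the modified pieces, with $r=\mathrm{rank}\,P\le D^2$. We use it for $M$, for one, and for two systems.

For $M$ systems, it shows that the input is within $O(D^4k^{-1/4})$ of $\int\tau^{\otimes M}\,\mathrm d\mu$.

For one system, it gives $\int\tau\,\mathrm d\mu\le\mathcal T(\bar\sigma)+\xi P\le3\bar\sigma$, since $4D^4/R\le\xi$. Hence $\mathrm{Tr}(\bar\sigma^{-1}\tau)$ has mean at most $3D^2$, where the inverse is taken on the support. We have $\tau\le\mathrm{Tr}(\bar\sigma^{-1}\tau)\,\bar\sigma$. Markov's inequality thus shows that $\tau\le k^{1/a}D^{-2}\bar\sigma$, except with probability $3D^4k^{-1/a}$. Any such $\tau$ belongs to $\mathcal C_{2m}(k')$, so the induction hypothesis applies to it.

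For two systems, note that two pieces stem from different copies with probability at least $1-1/N_1$. In that event their state is $\mathcal T(\bar\sigma)^{\otimes2}$. Testing Eq. (8) with the swap operator and using the one-system bound, we get
$$
\int\|\tau-\mathcal T(\bar\sigma)\|_2^2\,\mathrm d\mu=O(1/N_1+D^4/R).
$$
It follows that $\int\|\tau-\bar\sigma\|_1\,\mathrm d\mu=O(D^4/k)$. These three observations prove Eq. (9).

Now choose $\tau_*\in\mathcal C_m(D^2k)$ closest to $\hat\tau$, up to $1/k$. Then $\|\tau_*-\bar\sigma_{\rm L}\|_1\le2\|\hat\tau-\bar\sigma_{\rm L}\|_1+1/k$. By Theorem 9, $\tau_*$ has a reservoir with $K\le k^2$. Let $I$ be the left half of one of the $b$ intervals, chosen uniformly at random. We apply Theorem 11 with $\theta=1/k$ to the unused copies.

All parameters in that theorem are $O(k^2)$. It therefore needs at most $k^{C_3}$ copies, with $C_3$ independent of $a$. We fix $a$ large enough for this step and for the initial case.

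The average of $\sigma_I$ is $\bar\sigma_{\rm L}$, so the expected error is at most
$$
2\,\mathbb E\|\tau_*-\bar\sigma_{\rm L}\|_1+3/k\le k^{-1/(2a)}\Big[4k^{-1/(2a^2)}+O\big(D^4k^{-1/(2a)}\big)\Big].
$$
For sufficiently large $C_2$, the bracket is at most one. This closes the induction. ∎

*Proof of Theorem 1:* The case $n=1$ is covered by Theorem 2. Otherwise, take $k$ as in Theorem 12, with $k\ge\beta$ in case (i), and put $\delta=k^{-1/(4a)}$. Apply Theorem 12 to the chain and, on fresh copies, to its reflection. By Markov's inequality, we obtain the marginals on both halves to within $\delta$, except with probability $2\delta$.

The true marginals have rank at most $D^2$. So the $D^2$ leading eigenvectors of each estimate span a subspace carrying weight at least $1-2\delta$. Theorem 2 with two blocks now reconstructs $\sigma$ with expected error $O(\sqrt\delta)$. This is at most $\varepsilon$ once $k$ exceeds a fixed polynomial in $1/\varepsilon$. The total number of copies is $\mathrm{poly}(k)$, which gives both bounds. ∎

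## VI. Conclusion

We have shown that the number of preparations needed for tomography of a translationally invariant MPS does not grow with the system size. This establishes, for the number of copies and for the error on the whole chain, the size independence that Ref. [1] obtained for the number of settings. It does so without assuming that the tensor is generic.

The result is statistical, and it has three limitations. The exponent $C$ is large, and we have not tried to optimize it. The constant $c(D)$ for unrestricted tensors and boundary conditions comes from the compactness argument in Theorem 10 and is not explicit. A polynomial bound on $K(D)$ in Theorem 9 would make it polynomial. Finally, our measurements act jointly on many sites and copies, and we have not bounded their circuit complexity. It remains open whether a constant number of copies can be reached with shallow circuits and time-of-flight images, the tools proposed in Ref. [1].
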